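# Generic Manipulation Results for Finite-Horizon Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekel and Feinberg proposed that a tester with no prior should neglect category I sets. By this standard an informed expert can be told from an uninformed one if he hands over an entire distribution. We prove that no Borel test can do this from finite-horizon forecasts. The test may use an infinite sequence of binary outcomes together with, at each date, the expert's forecast up to a horizon that is fixed in advance and may grow at any rate. Suppose that the informed expert passes with probability at least $c$ outside a category I set of distributions. Then, for every $\delta>0$, an uninformed expert can pass with probability at least $c-\delta$ outside a category I set of realizations, and outside a category I set of distributions. When $c=1$ there is no loss. Moreover, if such a test almost surely rejects each uninformed expert at generic distributions, it does the same to the informed expert. The statements about distributions persist when each conditional probability is known to lie in a given interval. **JEL Classification:** C53, C72, D82

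## 1 Introduction

Dekel and Feinberg (2005, 2006) studied a tester who wants to know whether a potential expert is informed of the distribution of a stochastic process. Having no prior, she regards a set as small if it is of category I.¹ Under the continuum hypothesis they constructed tests that pass the informed expert and fail every randomized prediction on a category II set of realizations. Olszewski and Sandroni (2009) removed the continuum hypothesis and made the failure set residual. Thus the two kinds of expert can be separated perfectly outside a category I set.

However, this separation uses the expert's entire distribution. What a tester ordinarily obtains is a stream of forecasts, made as the data arrive. Tests that use only one-period forecasts along the realization are called *prequential* (Dawid, 1984). Following Foster and Vohra (1998), Lehrer (2001), Sandroni (2003) and Olszewski and Sandroni (2008), Shmaya (2008) proved that a Borel prequential test can be manipulated if it passes the informed expert at *every* distribution.

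A tester who neglects category I sets has no reason to insist on every distribution. Indeed, Stewart (2011) and Feinberg and Lambert (2015) found non-manipulable prequential tests that wrong the informed expert only on a category I set. This raises the question of whether the category approach can be carried out with forecasts alone. Is there a test that passes the informed expert at generic distributions and fails each uninformed expert at generic distributions?

We show that there is no such Borel test, even if at each date the tester obtains a forecast up to an arbitrarily distant horizon, fixed in advance. Our main result, Proposition 5, says that any probability of passing that the informed expert secures generically can be secured generically by an uninformed expert, up to an arbitrarily small loss. Proposition 7 makes no assumption on the errors of the test. It gives a single randomized prediction that, outside a category I set, passes with positive probability wherever the informed expert does. Both results also hold within any class of processes defined by interval bounds on the conditional probabilities. They therefore do not depend on the nearly deterministic stretches that a generic unrestricted process displays.

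Compared with Shmaya's theorem, both our hypothesis and our conclusion allow a category I exception, and Stewart's test shows that the conclusion must allow one. The usual minimax argument does not reach this case. It requires a successful reply to every mixed strategy of Nature, and the center of gravity of a mixture of generic distributions may be exceptional.

The idea of the proof is to treat passing as an infinite list of tasks. The uninformed expert can protect the tasks he has completed by randomizing. To complete a further task he must act on a guess about the process, and a wrong guess may ruin him. He therefore acts on each guess with a small probability, which he lowers when guessing has been costly. His total loss is small under every process. Under a generic process his guesses are right over arbitrarily long stretches, and he completes every task.

Three ingredients are borrowed. The tasks come from the proof of Choquet's capacitability theorem, which Vovk (2009) applied to prequential probability. They are protected by the minimax argument of Sandroni (2003) and Olszewski and Sandroni (2008). The adjustment of small risks follows the idea of the Big Match strategy of Blackwell and Ferguson (1968).

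¹ A set is of category I if countably many nowhere dense sets cover it, and of category II otherwise. It is *residual* if its complement is of category I. A property is *generic* if it holds on a residual set.

## 2 Finite-horizon tests and generic manipulation: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$ and let $H$ be the set of finite histories. The length $|h|$ of a history is its date. We write $h'\sqsupseteq h$ if $h'$ extends or equals $h$, $[h]$ for the cylinder of $h$, and $\omega|n$ for the first $n$ outcomes of $\omega$.

For each $h$ fix a nonempty open interval $I(h)\subset(0,1)$, and put
$$F=\prod_{h\in H}I(h),\qquad \bar F=\prod_{h\in H}\overline{I(h)}.$$
A *rule* $f\in\bar F$ defines the distribution $P_f$ under which outcome 1 follows $h$ with probability $f(h)$. We use $P_f(\cdot\mid h)$ and $E_f[\cdot\mid h]$ for this process started at $h$. The possible distributions form the set $\Lambda=\{P_f:f\in\bar F\}$, with the weak* topology. In the main case $I(h)=(0,1)$ for all $h$, and $\Lambda=\Delta(\Omega)$.

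The map $f\mapsto P_f$ is a homeomorphism of the Polish space $F$ onto a dense subset of $\Lambda$, which is therefore a $G_\delta$. Genericity in $F$ and in $\Lambda$ thus agree.

A test $t$ specifies the set $t(P)$ of realizations on which the prediction $P$ passes. Our uninformed expert will only announce rules in $F$, so we describe the test by the function $U(f,\omega)=1_{t(P_f)}(\omega)$. More generally, a *payoff* is any function $U:F\times\Omega\to[0,1]$. This includes bounded contracts, and tests drawn at random independently of the prediction and the realization. A payoff is *analytic* if every set $\{U>r\}$ is analytic. Borel payoffs are analytic.

A *horizon* is a strictly increasing function $\ell:\mathbb N\to\mathbb N$ with $\ell(0)=0$. At history $h$ the expert reports the values of $f$ on the finite block
$$D(h)=\{h'\sqsupseteq h:\ \ell(|h|)\le |h'|<\ell(|h|+1)\}.$$
These blocks partition $H$. Let
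$$J(h)=\bigcup_{n<|h|}D(h|n),\qquad J(\omega)=\bigcup_n D(\omega|n).$$
After the report at date $n$, the tester knows the expert's conditional distribution, given $\omega|n$, of all outcomes before date $\ell(n+1)$. A payoff has a *finite horizon* if, for some $\ell$,
$$U(f,\omega)=U(g,\omega)\quad\text{whenever } f=g \text{ on } J(\omega). \tag{1}$$
Prequential tests are the case $\ell(n)=n$. Note that the verdict need not be reached in finite time.

The informed expert, and an uninformed expert who uses the randomized prediction $\mu\in\Delta(F)$, receive respectively
$$A(f)=\int U(f,\omega)\,dP_f(\omega),\qquad A(\mu,P)=\iint U(f,\omega)\,d\mu(f)\,dP(\omega).$$
We will show that if $U$ is analytic, has a finite horizon, and satisfies $A(f)\ge c$ generically, then for each $\delta>0$ some $\mu$ satisfies $A(\mu,P)\ge c-\delta$ generically.

We use the following standard facts about Polish spaces.

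* Analytic sets are universally measurable and have the Baire property. In particular, a category II analytic set is residual in some nonempty open set (Kechris, 1995, Sections 8 and 21).
* A residual subset of $X\times Y$ has a residual section at generic $x\in X$. Consequently a finite product of category II sets is of category II (the Kuratowski–Ulam theorem; Kechris, 1995, Theorem 8.41).
* If $\varphi(x,\omega)\in[0,1]$ is analytic in the above sense and $x\mapsto P_x$ is Borel, then $x\mapsto\int\varphi(x,\omega)\,dP_x(\omega)$ is analytic (Bertsekas and Shreve, 1978, Proposition 7.48).

## 3 Preliminary results

Throughout this section $U$ is an analytic payoff with horizon $\ell$, and $A(f)\ge c$ generically.

A *state* at $h$ is a pair $s(f,h)=(h,f|_{J(h)})$ with $f\in F$. It records what the tester knows before the report at $h$. An *answer* at $h$ is a point of $X(h)=\prod_{h'\in D(h)}I(h')$, and a *continuation* at $h$ is a point of $\prod_{h'\sqsupseteq h}X(h')$.

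We first define the tasks. The set $\{(g,\omega,r):0\le r\le U(g,\omega)\}$ is nonempty and analytic, so it is the range of a continuous map $y\mapsto(g_y,\omega_y,r_y)$ on $\mathbb N^{\mathbb N}$. A *label* is a finite sequence $u$ of natural numbers, and $uk$ denotes $u$ followed by $k$. With $\sup\emptyset=0$, put
$$U_u(f,\omega)=\sup\{r_y:\ y_i\le u_i \text{ for } i<|u|,\ \ \omega_y=\omega,\ \ g_y=f\text{ on }J(\omega)\}.$$
Each $U_u$ is an analytic payoff with horizon $\ell$. By (1) we have $U_\emptyset=U$, and clearly $U_{uk}\uparrow U_u$ as $k\to\infty$. Completing a task will mean adding a term to the label. For a state $s$ at $h$, let
$$M_u(s)=\sup\{U_u(f,\omega):\ s(f,h)=s,\ \omega\in[h]\}.$$

**Lemma 1** *Let $n_j\to\infty$, and let the labels $u_j$ be initial segments of one infinite sequence, with $|u_j|\to\infty$. Then for all $f\in F$ and $\omega\in\Omega$,*
$$\limsup_j M_{u_j}(s(f,\omega|n_j))\le U(f,\omega).$$

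**Proof.** Suppose the left side equals $r>0$. Along a subsequence there are points $y^j$, bounded by $u_j$ in their first $|u_j|$ coordinates, such that $r_{y^j}\to r$, $\omega_{y^j}\in[\omega|n_j]$, and $g_{y^j}=f$ on $J(\omega|n_j)$. Each coordinate of $y^j$ is bounded in $j$, so a further subsequence converges to some $y$. By continuity $r_y=r$, $\omega_y=\omega$ and $g_y=f$ on $J(\omega)$. Hence $r\le U(g_y,\omega)=U(f,\omega)$. ■

Given a state $s$ at $h$ and a continuation $g$, put $\pi_u(s,g)=E_f[U_u(f,\omega)\mid h]$, where $f$ is any rule that agrees with $s$ and $g$. This does not depend on the choice of $f$, and it is analytic in $g$. The *generic value* of $s$ is
$$V_u(s)=\max\{v:\ \pi_u(s,g)\ge v\text{ for generic }g\}.$$
The initial state has $V_\emptyset\ge c$. If $s'$ equals or follows $s$, then $V_u(s')\le M_u(s)$.

If $c=1$, call a state *safe* when $V_\emptyset(s)=1$. If $c<1$, call every state safe. The initial state is safe in either case.

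An *opening* from $s$ is the part $x$ of a continuation that precedes some date $n\ge|h|$. It determines the states up to date $n$. In particular it determines, for each $h'\sqsupseteq h$ of length $n$, a state $s_{h'}$ and a conditional probability $p_{h'}>0$. Write $E_xV_u=\sum_{h'}p_{h'}V_u(s_{h'})$. A single answer is an opening with $n=|h|+1$.

**Lemma 2** *Let $s$ be a safe state at $h$ and let $u$ be a label.*

*(a) For generic $x\in X(h)$, both next states are safe and $E_xV_u\ge V_u(s)$.*

*(b) For every $\eta>0$ there are a number $k$ and an opening $x$, all of whose states are safe, such that $E_xV_{uk}\ge V_u(s)-\eta$.*

**Proof.** Fix $n$. A continuation consists of an opening $x$ and a tail $(g_{h'})$, made up of one continuation at each $h'\sqsupseteq h$ of length $n$. These use disjoint sets of coordinates, and by (1),
$$\pi_u(s,g)=\sum_{h'}p_{h'}\,\pi_u(s_{h'},g_{h'}).$$
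For each $\varepsilon>0$ the sets $\{g_{h'}:\pi_u(s_{h'},g_{h'})<V_u(s_{h'})+\varepsilon\}$ are of category II. So is their product, which therefore meets every residual set. It follows that, for any label, any opening $x$ and any number $v$,
$$\pi_u(s,(x,\cdot))\ge v\text{ generically}\quad\Longrightarrow\quad E_xV_u\ge v. \tag{2}$$

By the Kuratowski–Ulam theorem and (2), a generic opening satisfies $E_xV_u\ge V_u(s)$. If $c=1$, apply this with the empty label at each date up to $n$. Since all the probabilities are positive, a generic opening has only safe states. This proves (a).

By monotone convergence, for some $k$ the analytic set $\{g:\pi_{uk}(s,g)>V_u(s)-\eta\}$ is of category II. It is therefore residual in a nonempty basic open set, which restricts only the answers before some date $n$. A generic opening that obeys these restrictions has only safe states, and satisfies $\pi_{uk}(s,(x,\cdot))>V_u(s)-\eta$ generically. Now apply (2). ■

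We next describe what a randomizing expert can guarantee. The *floor* of a bounded function $\varphi$ of histories is
$$\lfloor\varphi\rfloor(h)=\inf_{q,\tau}E_q[\varphi(\omega|\tau)\mid h],$$
where $q\in\bar F$ and $\tau\ge|h|$ is a bounded stopping time. The floor is at most $\varphi$, is monotone and concave in $\varphi$, and commutes with the addition of constants. Since $q$ and $\tau$ can be chosen separately after $h0$ and $h1$, the sequence $\lfloor\varphi\rfloor(\omega|n)$ is a submartingale under every rule in $\bar F$.

A *plan* at $h$ is a pair $(f,u)$ of a rule in $F$ and a label such that $s(f,h')$ is safe for all $h'\sqsupseteq h$. Its *type* is $(s(f,h),u)$. A *lottery* at $h$ is a probability distribution $\rho$ over plans under which $u$, and each coordinate of $f$, takes finitely many values. Its *guarantee* $\Phi_\rho$ is the floor of the function
$$h'\mapsto\int V_u(s(f,h'))\,d\rho(f,u),\qquad h'\sqsupseteq h.$$
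Coordinates of $f$ outside the state and the continuation at $h$ play no role, and we fill them with constants when constructing lotteries.

A state $s$ at $h$ already fixes the forecasts at all extensions of $h$ of length less than $\ell(|h|)$. It thus determines a distribution $P_s$ over the extensions of length $\ell(|h|)$.

**Lemma 3** *For every safe state $s$ at $h$, label $u$ and $\eta>0$, there is a lottery $\nu$ at $h$, of the single type $(s,u)$, such that*
$$\sum_{h'}P_s(h')\,\Phi_\nu(h')\ge V_u(s)-\eta.$$

This is the minimax step, and we prove it in the appendix. The next lemma is the central one. It provides one guess $q$ about the process under which all the plans in a lottery can lengthen their labels at almost no expected cost.

**Lemma 4** *Let $\rho$ be a lottery at $h$ and let $\eta>0$. There are a lottery $\rho'$ at $h$, a date $N>|h|$ and a rule $q\in F$ such that:*

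*(a) the labels of $\rho'$ are nonempty, and deleting their last terms turns the distribution of types under $\rho'$ into that under $\rho$;*

*(b) $E_q[\Phi_{\rho'}(\omega|N)\mid h]\ge\Phi_\rho(h)-\eta$.*

**Proof.** We obtain (b) with $3\eta$ in place of $\eta$.

Consider first one plan $(f,u)$ and a date $m\ge|h|$. Keep the answers of $f$ before date $m$. At each $h'\sqsupseteq h$ of length $m$, continue with the opening from Lemma 2(b), which ends at some date $n_{h'}$. Since $V_{uk}$ increases in $k$, one value of $k$ serves all these $h'$. At each state where an opening ends, continue with the lottery from Lemma 3 for the label $uk$. This defines a lottery $\nu$ at $h$ of the single type $(s(f,h),uk)$.

At the extensions of $h'$ of length less than $\ell(n_{h'})$, the forecasts of $\nu$ are not random. Let $q$ agree with them. Choose $m'$ larger than all the dates $\ell(n_{h'})$, and give $q$ arbitrary admissible values at the remaining histories of dates $m,\dots,m'-1$. Lemmas 2(b) and 3 and the submartingale property give
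$$E_q[\Phi_\nu(\omega|m')\mid h']\ge V_u(s(f,h'))-2\eta\qquad(h'\sqsupseteq h,\ |h'|=m). \tag{3}$$
This construction uses only $u$ and finitely many coordinates of $f$, and it specifies $q$ only at dates $m,\dots,m'-1$.

Now draw $R$ plans $(f_j,u_j)$ independently from $\rho$. Put $m_0=|h|$ and apply the construction successively to the $j$th plan and the date $m_{j-1}$. We obtain a lottery $\nu_j$, a date $m_j$, and the values of $q$ at dates $m_{j-1},\dots,m_j-1$. Each stage has finitely many possible results, so no measurability question arises. Put $N=m_R$, complete $q$ arbitrarily, and let
$$Z_j=E_q[V_{u_j}(s(f_j,\omega|m_{j-1}))\mid h].$$
By (3) and the submartingale property,
$$E_q[\Phi_{\nu_j}(\omega|N)\mid h]\ge Z_j-2\eta. \tag{4}$$
The date $m_{j-1}$ and the values of $q$ used before it depend only on the first $j-1$ draws. The $j$th draw is independent of these. By the definition of the floor, the mean of $Z_j$ over the sample is therefore at least $\Phi_\rho(h)$.

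The lottery $\rho$ has finitely many types. Let $w_i$ be the probability of type $i$, let $\hat w_i$ be its frequency in the sample, and put $\theta=\sum_i|w_i-\hat w_i|$. For large $R$ the mean of $\theta$ is at most $\eta$. We can thus fix a sample for which
$$\frac1R\sum_jZ_j-\theta\ge\Phi_\rho(h)-\eta. \tag{5}$$

Define $\rho'$ as follows. If type $i$ occurs in the sample, divide its probability $w_i$ equally among the lotteries $\nu_j$ that come from draws of that type. If it does not occur, keep its plans and append 0 to their label. Then (a) holds. Since guarantees are concave and take values in $[0,1]$, we have $\Phi_{\rho'}\ge\frac1R\sum_j\Phi_{\nu_j}-\theta$. Together with (4) and (5) this gives (b). ■

The sampling in this proof deals with a conflict among the plans, each of which needs a different process in order to complete its task. The guess $q$ serves them in turn. A plan that is waiting is not hurt on average, because the process it faces was chosen independently of it.

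## 4 Generic manipulation of finite-horizon tests

**Proposition 5** *Let $U$ be an analytic payoff with a finite horizon, and suppose that $A(f)\ge c$ for generic $f\in F$. For every $\delta>0$ there are a randomized prediction $\mu\in\Delta(F)$ and a dense $G_\delta$ set $S\subset\Omega$ such that:*

*(i) $P(S)=1$ for generic $P\in\Lambda$;*

*(ii) $A(\mu,P)\ge c-\delta$ for every $P\in\Lambda$ with $P(S)=1$.*

*If $c=1$, then $\mu$ and $S$ can be chosen so that $A(\mu,P)=1$ in (ii). If $\Lambda=\Delta(\Omega)$, then (ii) applies to the point mass at every $\omega\in S$.*

**Proof.** We take $\delta<1$ and obtain (ii) with $4\delta$ in place of $\delta$. If $c=1$, we first replace $U$ by the indicator of $\{U=1\}$, which satisfies the same hypotheses.

*The strategy.* Since $\ell(0)=0$, Lemma 3 gives a lottery $\rho_0$ at the empty history $h_0$, with the empty label, such that $\Phi_{\rho_0}(h_0)\ge c-\delta$. The expert draws a plan from $\rho_0$ and proceeds in rounds.

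Round $j\ge1$ begins at a history $h_{j-1}$, with his plan distributed according to a lottery $\rho_{j-1}$. Apply Lemma 4 with $\eta_j=\delta2^{-j}$ to obtain $\rho'_j$, $N_j$ and $q_j$. The expert tosses a fresh coin whose probability of heads is a *stake* $\alpha_j$, specified below.

* On tails he keeps his plan.
* On heads he draws a new plan from $\rho_j'$, conditional on its state being his present state and its label being a one-term extension of his present label.

By Lemma 4(a), his plan now has distribution $(1-\alpha_j)\rho_{j-1}+\alpha_j\rho'_j$. He answers according to it until the round ends, at $h_j=\omega|N_j$.

If $c=1$, there is one more step. When his state $s$ at $h_j$ and his label $u$ satisfy $M_u(s)<1/2$, he *resets* the label to $\emptyset$ and keeps the rule. Let $\beta_j$ be the probability of a reset given $h_j$, with $\beta_j=0$ if $c<1$. Let $\rho_j$ be the resulting lottery at $h_j$.

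*The stakes.* The *gain* of round $j$ is
$$\xi_j=\Phi_{\rho'_j}(h_j)-\Phi_{\rho_{j-1}}(h_{j-1})+\eta_j\ \ge-1.$$
Given $h_{j-1}$, it ranges over an interval of length 1, and it has nonnegative mean under $q_j$.

Group the rounds into epochs $e=1,2,\dots$. Put $\varepsilon_e=\delta2^{-e}$ and choose integers $n_e\ge2^e/\varepsilon_e^2$. During epoch $e$ the stake is $1/n_e$. The epoch ends after $n_e$ rounds, or earlier if the sum of $\alpha_j\xi_j$ over its rounds falls below $-\varepsilon_e$. That sum is never less than $-\varepsilon_e-1/n_e\ge-2\varepsilon_e$. Hence on every realization
$$\sum_{i\le j}\alpha_i\xi_i\ge-2\delta\qquad\text{for all }j. \tag{6}$$

The rounds, lotteries, guesses, gains and stakes are functions of the history of outcomes alone. They do not depend on the expert's draws. He can therefore make all his draws in advance, with fresh randomness at each history that begins a round. The resulting answers form a random rule $f^*\in F$, and we let $\mu$ be its distribution. Along any realization, the state of his current plan is the state of $f^*$. Finally, let
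$$S=\Big\{\omega:\ \sum_j\alpha_j(\omega)=\infty\Big\}.$$

*Proof of (i).* Each $\alpha_j$ depends on finitely many outcomes, so $S$ is a $G_\delta$. Since $P\mapsto P(O)$ is lower semicontinuous for open $O$, the set $\{P\in\Lambda:P(S)=1\}$ is also a $G_\delta$. We show that it is dense.

Given $f\in F$ and a date $n$, let $f'$ agree with $f$ during the rounds that begin before date $n$, and with the current guess $q_j$ during all other rounds. Then $f'\in F$, and $f'=f$ before date $n$. Every epoch $e>n$ begins at date $n$ or later, so under $P_{f'}$ its gains have nonnegative conditional means. Their conditional variances are at most 1. By Kolmogorov's maximal inequality for martingales, applied to the centered gains, the epoch ends early with probability at most
$$\frac{n_e\cdot n_e^{-2}}{\varepsilon_e^2}\le2^{-e}.$$
Almost surely, then, all but finitely many epochs run their full length. The stakes of a full epoch add up to 1, so $P_{f'}(S)=1$. This proves (i). As $P_{f'}$ has full support, $S$ is dense.

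*Proof of (ii).* Write $\Phi_j=\Phi_{\rho_j}(h_j)$. A reset raises the generic value of a plan from less than $1/2$ to 1, at $h_j$ and at every later history, because its states are safe. By the properties of the floor,
$$\Phi_j\ge(1-\alpha_j)\Phi_{\rho_{j-1}}(h_j)+\alpha_j\Phi_{\rho'_j}(h_j)+\tfrac12\beta_j.$$
Fix $P\in\Lambda$. Since $\Phi_{\rho_{j-1}}$ is a submartingale under $P$,
$$E_P[\Phi_j\mid h_{j-1}]\ge\Phi_{j-1}-\eta_j+E_P\big[\alpha_j\xi_j+\tfrac12\beta_j\mid h_{j-1}\big].$$
Summing and using (6), we obtain
$$E_P\Phi_j\ge c-4\delta+\tfrac12\sum_{i\le j}E_P\beta_i. \tag{7}$$

Suppose now that $P(S)=1$. Given $\omega\in S$, the coins tossed along $\omega$ are independent and their probabilities of heads have an infinite sum. So the label is almost surely lengthened infinitely often. Let $u_j$ be the label at the end of round $j$, and put $s_j=s(f^*,h_j)$.

If $c<1$ there are no resets, and Lemma 1 applies almost surely. Taking expectations over $\omega$ and the expert's draws, and using Fatou's lemma and (7), we get
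$$A(\mu,P)\ge E\big[\limsup_jM_{u_j}(s_j)\big]\ge\limsup_jE\,V_{u_j}(s_j)\ge\limsup_jE_P\Phi_j\ge c-4\delta.$$

If $c=1$, then (7) and $\Phi_j\le1$ show that the expected number of resets is finite. Almost surely there are only finitely many, and Lemma 1 applies to the labels after the last one. The reset rule ensures that $M_{u_j}(s_j)\ge1/2$ for all $j$. Hence $U(f^*,\omega)\ge1/2$ almost surely. As $U$ is an indicator, $A(\mu,P)=1$. ■

**Remark 6** *The exceptional set cannot be removed. Following Stewart (2011), pass $P$ when $2^nP([\omega|n])\to\infty$. The informed expert passes almost surely whenever $P$ is singular to the fair coin, which is a generic property in $\Delta(\Omega)$. Under the fair coin, martingale convergence makes every prediction fail almost surely. Nor can $\Lambda$ be an arbitrary compact convex set. For the exchangeable distributions, Sandroni and Shmaya (2013) construct a Borel prequential test that passes the informed expert and generically fails each randomized prediction.*

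Sandroni and Shmaya call a test *strongly non-manipulable* if, for every $\mu$, we have $A(\mu,P)=0$ for generic $P$. Because the intervals in Proposition 5 are arbitrary, that proposition can be applied locally. This shows what strong non-manipulability costs.

**Proposition 7** *For every analytic payoff with a finite horizon there is a randomized prediction $\mu$ such that*
$$\{f\in F:\ A(f)>0\text{ and }A(\mu,P_f)=0\}$$
*is of category I. In particular, a strongly non-manipulable analytic test with a finite horizon rejects the informed expert with probability 1 at generic $P\in\Lambda$.*

**Proof.** Call $B\subset F$ a *box* if it is obtained by replacing finitely many of the $I(h)$ with nonempty open subintervals that have rational endpoints. The boxes form a countable base. Consider the pairs $(B,c)$, with $c>0$ rational, such that $A(f)\ge c$ for generic $f\in B$. Since $A$ is analytic, the boxes in these pairs cover $\{A>0\}$ up to a category I set. If there are no such pairs, any $\mu$ will do.

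Otherwise, apply Proposition 5 to each pair, with $B$ in place of $F$. This gives $\mu_{B,c}$ with $A(\mu_{B,c},P_f)\ge c/2$ for generic $f\in B$. Let $\mu$ be a mixture that gives each $\mu_{B,c}$ positive weight. ■

### 4.1 Tests that are not analytic

Some regularity is needed, as a simplified form of the test of Dekel and Feinberg (2005) shows. Under the continuum hypothesis there is a Lusin set $L\subset\Omega$, that is, an uncountable set that meets each category I set in a countable set. Pass $P$ at $\omega$ if $\omega\notin L$ or $P(\{\omega\})>0$.

This test is prequential, since $P(\{\omega\})$ is the product of the probabilities forecast for the realized outcomes. It passes the informed expert, because every distribution is carried by a category I set. A randomized prediction can pass with positive probability at $\omega\in L$ only if $\omega$ is an atom of its center of gravity. It therefore fails on a category II set.

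It is enough, however, for the test to have finitely determined approximations that are chosen in a Baire measurable way.

**Proposition 8** *Let $t$ be any test with a finite horizon. Suppose that there are Baire measurable maps $f\mapsto K_n(f)$, from $F$ to the space of closed subsets of $\Omega$, such that generically*
$$\bigcup_nK_n(f)\subset t(P_f)\quad\text{and}\quad P_f\Big(\bigcup_nK_n(f)\Big)\ge c.$$
*Then the conclusions of Proposition 5 hold, with $A(\mu,P)$ read as the inner probability of passing.*

**Proof.** Let $G\subset F$ be a dense $G_\delta$ on which all the maps are continuous and both conditions hold. Put $U'(f,\omega)=1$ if some $g\in G$ satisfies $g=f$ on $J(\omega)$ and $\omega\in\bigcup_nK_n(g)$. Put $U'(f,\omega)=0$ otherwise. Then $U'$ is analytic, has the same horizon as $t$, and gives the informed expert at least $c$ on $G$. By (1), $U'(f,\omega)=1$ implies $\omega\in t(P_f)$. Apply Proposition 5 to $U'$. ■

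Assuming an inaccessible cardinal, Solovay (1970, Theorem 1) constructed a model of ZF with dependent choice in which every family of nonempty sets of reals, indexed by the reals, has a Borel selection outside a category I set. In that model the maps $K_n$ exist whenever the informed expert generically passes with probability at least $c$. The proofs of Propositions 5 and 8 use only dependent choice. So in that model Proposition 5 holds for all finite-horizon tests, analytic or not.

### 4.2 Open-ended horizons

The horizon may grow at any rate, but it matters that it is fixed in advance. The following variant of the test of Olszewski and Sandroni (2009) asks a non-atomic expert finitely many questions at each date. It continues, however, until his answers make a run of zeros unlikely.

Take $\Lambda=\Delta(\Omega)$. Let $N_f(h)$ be the least $N$ with $P_f([h0^N]\mid h)\le2^{-|h|}$, or $\infty$ if there is none. Pass $f$ at $\omega$ if $N_f(\omega|n)$ is finite for all $n$, and only finitely many of the histories $\omega|n$ are followed in $\omega$ by $N_f(\omega|n)$ zeros.

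**Proposition 9** *This Borel test passes the informed expert with probability 1 at generic distributions, and it is strongly non-manipulable.*

**Proof.** The non-atomic distributions form a residual set, and by the Borel–Cantelli lemma each of them passes almost surely.

Given a distribution $\mu$ over rules, choose integers $L(h)$ such that $\mu\{f:L(h)<N_f(h)<\infty\}\le4^{-|h|}$. These bounds are summable over $H$, so almost every $f$ belongs to only finitely many of these events. Such an $f$ fails at every $\omega$ in which infinitely many histories $\omega|n$ are followed by $L(\omega|n)$ zeros. These realizations form a dense $G_\delta$. The distributions that give it probability 1 form a $G_\delta$, which is dense because it contains every finitely supported distribution on that set. ■

Generic separation is thus possible when the expert must say how far into the future one has to look before a specified event becomes unlikely. By Propositions 5 and 7, no Borel test achieves it with a schedule of horizons that the tester sets in advance.

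## 5 Appendix

**Proof of Lemma 3.** Starting from $s$, attach to each state reached, say at $h'$, a finite set of answers that satisfy Lemma 2(a). Such answers are dense. We may therefore require that each point of the closure of $X(h')$ be approximated by one attached answer, to within $\eta2^{-|h''|-1}$ in every coordinate $h''\in D(h')$. All the states reached are safe, and there are finitely many at each date.

Let $K$ be the set of rules that agree with $s$, take fixed values at the irrelevant coordinates, and give an attached answer at every $h'\sqsupseteq h$. It is a closed subset of a product of finite sets, and so it is compact.

Put $m=\ell(|h|)$ and fix $N\ge m$. Nature draws a history of length $m$ according to $P_s$. At each history from then on she stops with some probability, and otherwise draws the next outcome according to a rule $q\in\bar F$. She must stop by date $N$. Let $\Sigma_N$ be the set of resulting distributions $\sigma$ of the stopped history.

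Write $\sigma[h']$ for the probability that the stopped history extends $h'$. Among the distributions on extensions of $h$ of lengths $m,\dots,N$, the set $\Sigma_N$ is described by
$$\sigma[h']=P_s(h')\quad(|h'|=m),\qquad \sigma[h'1]\in\big(\sigma[h'0]+\sigma[h'1]\big)\,\overline{I(h')}\quad(m\le|h'|<N).$$
It is thus a polytope. Consider the zero-sum game in which the expert chooses $f\in K$, Nature chooses $\sigma\in\Sigma_N$, and the expert receives
$$\sum_{h'}\sigma(h')\,V_u(s(f,h')).$$
This payoff depends on finitely many coordinates of $f$, so the expert has in effect finitely many strategies.

Let $\sigma$ be generated by $q$ and some stopping probabilities. Choosing answers successively, we find $f\in K$ with $|f(h')-q(h')|\le\eta2^{-|h'|-1}$ for all $h'\sqsupseteq h$ of length at least $m$. Replacing $q$ by $f$, with the same stopping probabilities, changes $\sigma$ by at most $\eta$ in total variation. Under $P_f(\cdot\mid h)$ the sequence $V_u(s(f,\omega|n))$ is a submartingale, by Lemma 2(a). By optional stopping, $f$ earns at least $V_u(s)-\eta$ against $\sigma$.

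The minimax theorem now gives $\nu\in\Delta(K)$ that earns at least $V_u(s)-\eta$ against every $\sigma\in\Sigma_N$. The set of such $\nu$ is closed, and it decreases with $N$. Since $\Delta(K)$ is compact, some $\nu$ works for all $N$. Give all its rules the label $u$. Nature may choose a rule and a bounded stopping time separately after each history of length $m$. Taking the infimum over these choices yields
$$\sum_{h'}P_s(h')\,\Phi_\nu(h')\ge V_u(s)-\eta. \qquad ■$$
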